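# Estimation of Rényi entropy rate for reversible Markov chains with bounded χ² mixing time

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kamath and Verdú showed that the Rényi entropy rate of a reversible Markov chain can be estimated given bounds on the alphabet size, the relaxation time and the minimum stationary probability, and that the last bound cannot simply be dropped. We show that it can be dropped if mixing is measured in χ² distance, and we determine the price. For reversible chains with at most $K$ states and χ² mixing time at most $\tau$, any fixed order $\alpha\ne1$ and any fixed additive accuracy, the necessary and sufficient path length is $K^{(1+o(1))\kappa(\alpha,\tau)}$ as $K\to\infty$, uniformly in $\tau$. The exponent is explicit. It is piecewise linear in $1/\alpha$, except for an isolated drop at $\alpha=2$. The lower bounds hide a random lift of a graph among rare states, and Ramanujan graphs are extremal for an intermediate range of orders when $\tau\ge2$.**

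## I. Introduction

For $0<\alpha<\infty$, $\alpha\neq1$, the order-$\alpha$ *Rényi entropy rate* of a finite-alphabet process is

$$H_\alpha:=\lim_{n\to\infty}\frac{1}{n(1-\alpha)}\log\sum_{x^n}\mathbb P[X^n=x^n]^\alpha ,\tag{1}$$

with natural logarithms throughout. The *min-entropy rate* $H_\infty$ is the exponential decay rate of the probability of the likeliest path. Both can be governed by atypical paths, which makes them hard to learn from a single typical one.

For i.i.d. sources on $K$ symbols the problem is well understood. Up to factors $K^{o(1)}$, fixed accuracy takes $K^{1/\alpha}$ samples for $\alpha<1$, $K$ samples for non-integer $\alpha>1$, and $K^{1-1/\alpha}$ samples for integer $\alpha\ge2$ [2]. Sharper forms appear in [3], [4]. None of these results restricts how small a symbol probability may be. For dependent sources, consistent estimators are available under strong mixing conditions [5], with asymptotic guarantees.

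Kamath and Verdú [1] gave finite-sample bounds for Markov chains. Their bound for the Shannon entropy rate involves only the alphabet size and a relaxation time. Han et al. [6] later found the sample complexity $\Theta(K^2/\log K)$ for reversible chains over a wide range of relaxation times. The bound for Rényi rates [1, Thm. 4] also requires a lower bound on the smallest stationary probability $\pi_{\min}$, and [1, Thm. 3] shows that alphabet size and relaxation time alone are insufficient. Obremski and Skorski [7] proved lower bounds of order $K^2$ for $H_\infty$ and $K^{3/2}$ for $H_2$ for rapidly mixing chains.

Because of its dependence on $\pi_{\min}$, the guarantee in [1, Thm. 4] is not uniform even over i.i.d. sources. In this paper we ask how far it can be improved in this respect. We consider reversible chains and replace the assumptions on relaxation time and $\pi_{\min}$ by a single one: the χ² mixing time is at most $\tau$. Every i.i.d. source satisfies this with $\tau=1$. We prove that, for fixed order and accuracy, the sample complexity is $K^{(1+o(1))\kappa(\alpha,\tau)}$, with $\kappa$ given in Table I. To our knowledge, neither the upper nor the lower bounds were known for this class.

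**Table I. The exponent, and the graph used for the lower bound**

| Order | $\kappa(\alpha,\tau)$ | Hidden graph |
|---|---|---|
| $0<\alpha<1$ | $2+(2\tau+1)(\frac1\alpha-1)$ | complete bipartite |
| $1<\alpha\le1+\frac1{2\tau}$ | $2$ | complete bipartite |
| $1+\frac1{2\tau}\le\alpha\le2+\frac1\tau$, $\alpha\ne2$ | $2\tau-\frac{(2\tau+1)(\tau-1)}{\alpha\tau}$ | Ramanujan, degree about $K^{1/\tau}$ |
| $\alpha=2$, or $2+\frac1\tau\le\alpha\le\infty$ | $(2\tau+1)(1-\frac1\alpha)$ | single edge |

Several ingredients come from earlier work. Placing the part of the chain that determines $H_\alpha$ on rare states is the idea behind [1, Thm. 3]. That proof also uses a Ramanujan graph, as the visible part of the chain. Distributions with matching power sums are standard in i.i.d. lower bounds [2], and our geometric choice of their atoms follows [8]. Our estimator for $\alpha=2$ combines collision counts with unbiased estimation of matrix powers, in the spirit of [9]. The main new steps are a lift that carries moment matching over to reversible chains exactly, and an inequality for rare transitions which shows that our choice of graphs is optimal.

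Section II fixes notation, and Section III constructs the hard chains. Section IV states the lower bounds and Section V the matching upper bounds. Section VI lists open questions. The proofs are in the appendices.

## II. Markov chain preliminaries

### A. Reversible chains

Let $\boldsymbol P$ be an irreducible, aperiodic, reversible transition matrix on a subset of $\{1,\dots,K\}$, $K\ge2$, with stationary distribution $\boldsymbol\pi$. Define the symmetric matrices

$$Q_{ij}=\pi_iP_{ij},\qquad R_{ij}=\frac{Q_{ij}}{\sqrt{\pi_i\pi_j}}=\sqrt{P_{ij}P_{ji}}.\tag{2}$$

Write $\|\cdot\|$ for the operator norm and $\circ\alpha$ for entrywise powers. The spectral radius of $\boldsymbol P^{\circ\alpha}$ equals $\rho_\alpha:=\|\boldsymbol R^{\circ\alpha}\|$. By [1, App. D],

$$H_\alpha=\frac{\log\rho_\alpha}{1-\alpha},\qquad H_\infty=-\log\max_{i,j}R_{ij},\tag{3}$$

$$\rho_\alpha\ge K^{-(\alpha-1)_+},\qquad \max_{i,j}R_{ij}\ge 1/K,\tag{4}$$

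where $x_+=\max\{x,0\}$.

### B. The χ² mixing time

Reversibility gives

$$\chi^2(t):=\max_i\sum_j\frac{((\boldsymbol P^t)_{ij}-\pi_j)^2}{\pi_j}=\max_i\frac{(\boldsymbol R^{2t})_{ii}}{\pi_i}-1 .\tag{5}$$

This quantity is non-increasing in $t$. The *χ² mixing time*, also called the $\ell^2$ mixing time, is

$$t_\chi:=\min\{t\ge1:\chi^2(t)\le1/4\}.$$

By the Cauchy–Schwarz inequality, $\chi^2(t)$ equals $\max_{i,j}|(\boldsymbol P^{2t})_{ij}/\pi_j-1|$, the $\psi$-mixing coefficient at lag $2t$. The total variation mixing time and the relaxation time satisfy the standard bounds [10]

$$t_{\rm mix}\le t_\chi\le\left\lceil\tfrac12t_{\rm rel}\log(4/\pi_{\min})\right\rceil .\tag{6}$$

For a positive integer $\tau$, let $\mathcal M(K,\tau)$ be the set of chains as in Section II-A with $t_\chi\le\tau$. Let $n_\alpha(K,\tau,\delta)$ be the least $n$ for which some possibly randomized function of $X_1,\dots,X_n$ is within $\delta$ of $H_\alpha(\boldsymbol P)$ with probability at least $2/3$, for every $\boldsymbol P\in\mathcal M(K,\tau)$ and every initial distribution.

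Throughout, $\alpha\in(0,1)\cup(1,\infty]$ and $\delta>0$ are fixed. The letters $c,C$ denote positive constants that depend only on $\alpha$ and $\delta$ and may change between occurrences. Put

$$\beta=1-\frac1\alpha,\qquad B=(2\tau+1)\beta,$$

$$\kappa_0=\begin{cases}2-B,&\alpha<1,\\[2pt] \max\left\{2,\ 1+\frac1\tau+\left(1-\frac1\tau\right)B,\ B\right\},&\alpha>1.\end{cases}\tag{7}$$

The exponent in Table I is $\kappa=\kappa_0$ for $\alpha\ne2$, and $\kappa=B=\tau+\frac12$ for $\alpha=2$.

## III. Hiding a graph among rare states

Let $G$ be a simple $g$-regular graph on $m$ vertices. Let $w\ge1$ be $m$ times the largest $2\tau$-step return probability of simple random walk on $G$. Take a probability vector $p$ on $\mathbb Z_\ell$, and attach to each edge $e$ a rearrangement $p_e$ of $p$.

The chain has $M$ *common* states and $m\ell$ *rare* states $(v,a)$, where $v$ is a vertex and $a\in\mathbb Z_\ell$ is a label. Given $0<\theta\le r\le\frac14$, put $\varphi=\theta(1-r)/(1-\theta)\le\theta$. The transitions are as follows.

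- From a common state, move to a uniform rare state with probability $\varphi$, and otherwise to a uniform common state.
- From $(v,a)$, move to a uniform common state with probability $1-r$. Otherwise *cross* a uniformly chosen edge $e=vv'$, and land at $(v',a')$ with probability $p_e(a+a')$.

The chain is irreducible and aperiodic. It is reversible, with stationary mass $\theta/(m\ell)$ on each rare state and $(1-\theta)/M$ on each common state.

The parameter $r$ must be large enough for the rare states to determine the entropy rate. The mixing assumption then limits how small $\theta$ can be. The next lemma, proved in Appendix A, makes both choices. We write $\|p\|_\alpha=(\sum_ap(a)^\alpha)^{1/\alpha}$, also when $\alpha<1$.

**Lemma 1.** *Let $p^0,p^1$ be probability vectors on $\mathbb Z_\ell$ with*

$$\|p^1\|_\alpha\ge\Gamma\|p^0\|_\alpha,\qquad\Gamma:=2^{1/\alpha}e^{3|\beta|\delta}.\tag{8}$$

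*If $\alpha<1$, assume $m=2g$. Set*

$$r=\frac{(g/M)^\beta}{\|p^0\|_\alpha},\qquad\theta=4\ell w\,r^{2\tau},\tag{9}$$

*and suppose that*

$$M+m\ell\le K,\qquad 4\ell w(2\ell)^{|\beta|}\,r\le1.\tag{10}$$

*Then all chains built from $p^0$ or $p^1$ belong to $\mathcal M(K,\tau)$, and $n=n_\alpha(K,\tau,\delta)$ satisfies*

$$n\theta r\ge\tfrac13 .\tag{11}$$

*If moreover $\sum_ap^0(a)^t=\sum_ap^1(a)^t$ for $t=1,\dots,D$, then*

$$K^2\left(r+\frac{4n\theta r}{mg}\right)^{D+1}\ge\frac13 .\tag{12}$$

Inequality (11) says that some edge has to be crossed. Inequality (12) says that some edge has to be crossed more than $D$ times. The second is strongest when $G$ has many edges, small degree and bounded $w$. Every regular graph has $w\ge m/g^\tau$, and Ramanujan graphs keep $w$ bounded, for fixed $\tau$, up to $m\approx g^\tau$. This explains the degree $K^{1/\tau}$ in Table I.

## IV. Lower bounds

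The following theorem is proved in Appendix B.

**Theorem 1.** *(a) For all $K\ge C$ and all $\tau\ge1$,*

$$n_\alpha(K,\tau,\delta)\ge c^\tau K^{|B|}.\tag{13}$$

*(b) If $\alpha$ is finite and not an integer, then for each fixed $\tau$, as $K\to\infty$,*

$$n_\alpha(K,\tau,\delta)\ge K^{\kappa_0-o(1)}.\tag{14}$$

*Remark 1.* Both bounds hold for every fixed $\delta$, however large, and even if the chain is known to be stationary.

*Remark 2.* Every chain of Section III has $t_{\rm mix}=1$, since each row of $\boldsymbol P$, and also $\boldsymbol\pi$, spreads mass at least $3/4$ uniformly over the common states. For large fixed $K$, the right side of (13) diverges with $\tau$. Hence the total variation mixing time cannot replace $t_\chi$, and (13) is a quantitative form of [1, Thm. 3].

## V. Rényi entropy rate estimation

Theorem 1 is matched by a plug-in estimator that discards infrequently observed transitions. The reason is the following limit on what rare transitions can contribute. Lemma 2 and Theorem 2 are proved in Appendix C.

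**Lemma 2.** *Let $\boldsymbol P\in\mathcal M(K,\tau)$ and $s,q>0$. Let $\boldsymbol G$ be a nonzero symmetric 0–1 matrix supported on pairs with $R_{ij}\ge s$ and $Q_{ij}\le q$. Then $g=\|\boldsymbol G\|$ satisfies*

$$(sg)^{2\tau+1}\le2q\,g\min\{g^\tau,K\}.\tag{15}$$

**Theorem 2.** *For all $K\ge2$ and $\tau\ge1$,*

$$n_\alpha(K,\tau,\delta)\le K^{\kappa_0}(C\log K)^{C\tau}.\tag{16}$$

For $\alpha\ge3$ we have $\kappa_0=B$, so Theorem 1(a) covers the integer orders from $3$ on, as well as $\alpha=\infty$. At $\alpha=2$, however, $\kappa_0=B+\frac1{2\tau}$. Appendix D closes this gap with a different estimator.

**Theorem 3.** *For all $K\ge2$ and $\tau\ge1$,*

$$n_2(K,\tau,\delta)\le C^\tau K^{\tau+1/2}\log^3K.\tag{17}$$

These bounds combine, in Appendix E, into our main result.

**Theorem 4.** *For every fixed $\alpha\in(0,1)\cup(1,\infty]$ and $\delta>0$,*

$$\lim_{K\to\infty}\ \sup_{\tau\ge1}\left|\frac{\log n_\alpha(K,\tau,\delta)}{\kappa(\alpha,\tau)\log K}-1\right|=0.\tag{18}$$

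*Remark 3.* For i.i.d. sources the exponent drops at every integer order above one. Here it drops only at $\alpha=2$. As $\alpha\to1$ from either side it tends to $2$, the exponent found in [6] for the Shannon entropy rate.

*Remark 4.* Even mixing in a single step is far from independence. For $\tau=1$ and $\alpha=\frac12,2,\infty$ the exponents are $5,\frac32,3$. For i.i.d. sources they are $2,\frac12,1$.

## VI. Discussion

A state may be arbitrarily rare in a chain with small χ² mixing time. By (5), however, a state to which the chain is likely to return quickly cannot be very rare. This restriction is enough to remove $\pi_{\min}$ from [1, Thm. 4], and Theorem 4 gives the cost.

Three questions remain open. 1) We have not determined the lower-order factors in $n_\alpha$, or its dependence on $\delta$ as $\delta\to0$. 2) The upper bounds use the symmetry of $\boldsymbol R$ throughout, and we do not know the exponent for non-reversible chains with a given $\psi$-mixing time. 3) It would be interesting to describe the drop at $\alpha=2$ when the order approaches $2$ as $K$ grows.

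## Appendix A: Proof of Lemma 1

By (9) and (10),

$$r\le\tfrac14,\qquad\theta\le4\ell wr^2\le(2\ell)^{-|\beta|}r\le r,\tag{19}$$

so the construction applies.

### A. Mixing

The block of $\boldsymbol P$ on the rare states is $r\boldsymbol W$, where $\boldsymbol W$ is symmetric and stochastic. Since $\boldsymbol W$ projects to simple random walk on $G$, we have $(\boldsymbol W^{2\tau})_{ii}\le w/m$.

By the spectral theorem,

$$\frac{(\boldsymbol R^{2\tau})_{ii}}{\pi_i}-1=\sum_f\lambda_f^{2\tau}f(i)^2,$$

where $f$ runs over an orthonormal eigenbasis of the mean-zero functions in $L^2(\boldsymbol\pi)$. That space splits into three orthogonal invariant subspaces.

- Functions that are constant on each of the two parts have eigenvalue $r-\varphi\in[0,r]$. Each part has mass at least $\theta$, so this one-dimensional subspace contributes at most $r^{2\tau}/\theta$.
- Zero-sum functions supported on the common states have eigenvalue $0$.
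- On zero-sum functions supported on the rare states, $\boldsymbol P$ acts as $r\boldsymbol W$. They contribute nothing at a common state. At a rare state $i$ they contribute $\frac{r^{2\tau}}\theta\left(m\ell(\boldsymbol W^{2\tau})_{ii}-1\right)$.

Therefore $\chi^2(\tau)\le\ell wr^{2\tau}/\theta=\frac14$.

### B. Separation of the entropy rates

We first check that

$$\theta(m\ell)^{-\beta}\le M^{-\beta}.\tag{20}$$

By (9) and (19), the ratio of the left side to the right side is at most

$$(2\ell)^{-|\beta|}\,\frac{(g/(m\ell))^\beta}{\|p^0\|_\alpha}.$$

For $\alpha>1$ this is at most $1$ because $g\le m$ and $\|p^0\|_\alpha\ge\ell^{-\beta}$. For $\alpha<1$ it is at most $1$ because $m=2g$ and $\|p^0\|_\alpha\ge1$.

Let $\alpha<\infty$. Each of the four blocks of $\boldsymbol P^{\circ\alpha}$ has constant row sums. Hence $\rho_\alpha$ is the Perron root of

$$\begin{pmatrix}r^\alpha g^{1-\alpha}\|p\|_\alpha^\alpha&(1-r)^\alpha M^{1-\alpha}\\ \varphi^\alpha(m\ell)^{1-\alpha}&(1-\varphi)^\alpha M^{1-\alpha}\end{pmatrix},\tag{21}$$

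whatever the rearrangements $p_e$ are. For $p=p^0$, all four entries are at most $M^{1-\alpha}$ by (9) and (20), so $\rho_\alpha\le2M^{1-\alpha}$. For $p=p^1$, the first entry gives $\rho_\alpha\ge\Gamma^\alpha M^{1-\alpha}$. By (3) and (8), the two entropy rates differ by at least $3\delta$.

Let $\alpha=\infty$. For $p=p^0$, the same relations show that every entry of $\boldsymbol P$, and hence of $\boldsymbol R$, is at most $1/M$. For $p=p^1$, some entry of $\boldsymbol R$ is at least $\Gamma/M$. The rates again differ by at least $3\delta$.

### C. Testing

Under hypothesis $h\in\{0,1\}$, let the $p_e$ be independent uniformly random rearrangements of $p^h$, and start the chain from $\boldsymbol\pi$. An estimator with accuracy $\delta$ identifies $h$ with probability at least $2/3$ under each hypothesis. The two laws of the path must therefore be at total variation distance at least $1/3$.

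Erasing the labels leaves a Markov chain whose law does not depend on $h$ or on the $p_e$. Conditionally on this erased path, the labels are generated as follows. Each run of rare states begins with a uniform label. At each crossing of an edge $e$, a fresh sample $z\sim p_e$ is drawn and the label changes from $a$ to $z-a$.

If no edge is crossed, the two conditional laws agree. A crossing occurs with probability at most $n\theta r$, which proves (11).

Now suppose the first $D$ power sums agree. After averaging over the rearrangement, the probability that $t$ samples from $p_e$ take prescribed values is a symmetric polynomial of degree $t$ in the entries of $p^h$. It is thus a polynomial in the first $t$ power sums, and for $t\le D$ it does not depend on $h$. Different edges are independent. The total variation distance is therefore at most the probability that some edge is crossed more than $D$ times.

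Fix an edge $e$. In stationarity, a given step crosses it with probability $2\theta r/(mg)$. The common states have identical rows and total mass at least $\frac12$. So from a common state, $e$ is crossed within $n$ steps with probability at most $4n\theta r/(mg)$. From a rare state, the next state is common except with probability $r$. Hence, from any state, $e$ is crossed within $n$ steps with probability at most $r+4n\theta r/(mg)$.

The strong Markov property at successive crossings, and a union bound over at most $K^2$ edges, give (12). ∎

## Appendix B: Proof of Theorem 1

### A. Part (a)

Choose $\ell$ with $\ell^{|\beta|}\ge\Gamma$. Let $p^0,p^1$ be the uniform vector and a point mass, in the order that satisfies (8).

For $\alpha>1$, let $G$ be a single edge and let $M=K-2\ell$. For $\alpha<1$, let $G$ be the complete bipartite graph of degree $g=\lfloor(K-1)/(2\ell)\rfloor$ and let $M=1$.

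In both cases $w=2$ and $r\le CK^{-|\beta|}$, so (10) holds for $K\ge C$, independently of $\tau$. By (11),

$$n_\alpha\ge\frac1{24\,\ell\, r^{2\tau+1}}\ge c^\tau K^{|B|}.$$

### B. Matching power sums

**Lemma 3.** *Let $\alpha\in(0,\infty)$ be a non-integer and let $D>\alpha$ be an integer. For some $\ell$, there are probability vectors $p^0,p^1$ on $\mathbb Z_\ell$ that satisfy (8) and have the same first $D$ power sums.*

*Proof:* For an integer $b\ge2$ and $0\le j\le D$, put

$$x_j=b^j,\qquad u_j=\Big(x_j\prod_{i\ne j}(x_j-x_i)\Big)^{-1}.$$

For $1\le t\le D$, the sum $\sum_ju_jx_j^t$ is a divided difference of order $D$ of $x^{t-1}$, so it vanishes. As $b\to\infty$,

$$|u_j|x_j^\alpha=(1+o(1))\,b^{\,j\alpha-j(j+1)/2-D(D+1)/2}.$$

The exponent changes by $\alpha-j$ between $j-1$ and $j$. Since $\alpha$ is not an integer, it has a unique maximum, at $j_*=\lfloor\alpha\rfloor$.

Multiply the $u_j$ by a common denominator to make them integers. Place $|u_j|$ copies of $x_j$ in list $1$ if $u_j$ has the sign of $u_{j_*}$, and in list $0$ otherwise. The two lists have the same first $D$ power sums. The ratio of their $\alpha$-th power sums tends to infinity with $b$. Take $b$ large, divide both lists by their common sum, and pad them with zeros to equal length. ∎

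### C. Part (b)

We use the following result of [11], obtained there by repeated 2-lifts of the complete bipartite graph. For all $g\ge3$ and $j\ge1$, there is a simple $g$-regular bipartite graph on $m=2^jg$ vertices whose adjacency eigenvalues, apart from one copy each of $\pm g$, have modulus at most $2\sqrt{g-1}$. For such a graph the spectral theorem gives

$$w\le2+m(4/g)^\tau.\tag{22}$$

Fix $0<\epsilon<\frac12$ and put $\epsilon'=\epsilon\min\{1,|\beta|\}$. Choose an integer $D>\max\{\alpha,2/\epsilon'\}$, and take $\ell,p^0,p^1$ from Lemma 3. None of these depends on $K$. In the rest of this proof, implied constants may depend on $\alpha,\delta,\tau,\epsilon$.

Put $K'=K^{1-\epsilon}$ and consider two graphs:

1. the complete bipartite graph of degree $g=\lceil K'\rceil$;
2. a graph from [11] of degree $g=\lceil (K')^{1/\tau}\rceil$ with $K'\le m\le4K'$.

Both have $w\le2+4^{\tau+1}$. For $\alpha>1$, use either graph with $M=\lfloor K/2\rfloor$. For $\alpha<1$, use the first graph with $M=1$.

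In every case $m\ell=o(K)$ and $r=O(K^{-\epsilon'})$, so (10) holds for large $K$. If $n\le K^{-\epsilon}mg/(\theta r)$, the left side of (12) is $O(K^{2-\epsilon'(D+1)})$, which tends to zero. Hence, for large $K$,

$$n_\alpha>K^{-\epsilon}\frac{mg}{\theta r}=\Omega\!\left(K^{-\epsilon}\,mg\,(M/g)^B\right).\tag{23}$$

Now let $\epsilon\downarrow0$. For $\alpha<1$, the exponent of $K$ in (23) tends to $2-B$. For $\alpha>1$, it tends to $2$ for the first graph and to $1+\frac1\tau+(1-\frac1\tau)B$ for the second. The remaining term $B$ in (7) is supplied by part (a). ∎

## Appendix C: Proofs of Lemma 2 and Theorem 2

We use two facts here and in Appendix D. First, by (5) and Jensen's inequality for the spectral measure of $\boldsymbol R$ at $i$,

$$(\boldsymbol R^{2t})_{ii}\le\left((\boldsymbol R^{2\tau})_{ii}\right)^{t/\tau}\le(2\pi_i)^{t/\tau},\qquad t=1,\dots,\tau.\tag{24}$$

Second, let $\boldsymbol A$ be symmetric and nonnegative with row sums $\sigma_i$. Let $\boldsymbol A_E$ retain only its entries in a set $E$. Then

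$$\|\boldsymbol A_E\|\le\max_{(i,j)\in E}\sqrt{\sigma_i\sigma_j}.\tag{25}$$

Indeed, on the nonzero rows, the symmetric matrix $(A_{ij}/\sqrt{\sigma_i\sigma_j})$ is similar to a stochastic matrix and so has norm $1$. The claim follows because the norm is monotone on nonnegative matrices.

### A. Proof of Lemma 2

Let $d_i$ be the row sums of $\boldsymbol G$. Since $(\boldsymbol R^2)_{ii}\ge s^2d_i$, (24) gives $2\pi_i\ge(s^2d_i)^\tau$. By (25), some pair with $G_{ij}=1$ has $d_id_j\ge g^2$. For that pair,

$$2q\ge2R_{ij}\sqrt{\pi_i\pi_j}\ge s^{2\tau+1}g^\tau .$$

Multiplying by $g^{\tau+1}$ gives the first bound in (15).

Next, let $v$ be a nonnegative unit eigenvector of $\boldsymbol G$ for the eigenvalue $g$. Since $s\boldsymbol G\le\boldsymbol R$ entrywise, the Cauchy–Schwarz inequality gives

$$(sg)^\tau v_i\le(\boldsymbol R^\tau v)_i\le\sqrt{(\boldsymbol R^{2\tau})_{ii}}\le\sqrt{2\pi_i}.$$

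Consequently,

$$(sg)^{2\tau+1}=(sg)^{2\tau}\sum_{i,j}sG_{ij}v_iv_j\le2\sum_{i,j}G_{ij}Q_{ij}\le2q\,\mathbf 1^\top\boldsymbol G\mathbf 1\le2qKg.\qquad∎$$

### B. Rare transitions are negligible

Fix $0<\eta\le\frac1{10}$, depending only on $\alpha$ and $\delta$. Let $\boldsymbol R_{\le q}$ retain the entries of $\boldsymbol R$ for which $Q_{ij}\le q$.

Let $\alpha<\infty$. In Lemma 2 we have $1\le g\le K$, and therefore

$$(sg^{1/\alpha})^{2\tau+1}\le2q\,g^{1-B}\min\{g^\tau,K\}\le2qK^{\kappa_0-B_+}.\tag{26}$$

For the last step, note that the logarithm of the middle expression is piecewise linear in $\log g$. It thus suffices to check $g=1$, $K^{1/\tau}$ and $K$. These give the exponents $0$, $1+(1-B)/\tau$ and $2-B$, whose maximum is $\kappa_0-B_+$. Combining (26) with (4),

$$s^\alpha g\le(2qK^{\kappa_0})^{\alpha/(2\tau+1)}\rho_\alpha .\tag{27}$$

Choose an integer $J\le C\log K$ with $K2^{-J\alpha}\le\frac\eta2K^{-(\alpha-1)_+}$. Split the entries of $\boldsymbol R_{\le q}$ into the ranges $(2^{-l},2^{1-l}]$, $1\le l\le J$, and a remainder. Applying (27) to each nonempty range gives

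$$\|\boldsymbol R_{\le q}^{\circ\alpha}\|\le\left(2^\alpha J\,(2qK^{\kappa_0})^{\alpha/(2\tau+1)}+\frac\eta2\right)\rho_\alpha\le\eta\rho_\alpha,\tag{28}$$

provided that

$$q=K^{-\kappa_0}(C\log K)^{-C\tau}\tag{29}$$

with $C$ large enough.

For $\alpha=\infty$ we have $\kappa_0=2\tau+1$. Lemma 2 bounds every entry of $\boldsymbol R_{\le q}$ by $(2q)^{1/(2\tau+1)}$, which is less than $1/K$ for $q$ as in (29). By (4), the largest entry of $\boldsymbol R$ is then at a pair with $Q_{ij}>q$.

### C. Independent pairs from one path

Given $N$, put $\Delta=\tau\lceil\log_2(100N)\rceil$. Retain the pairs $(X_t,X_{t+1})$ at the times $t=l(\Delta+1)$, $1\le l\le N$.

Since $t_{\rm mix}\le\tau$, the distribution after $\Delta$ steps from any state is within $2^{-\Delta/\tau}\le1/(100N)$ of $\boldsymbol\pi$ in total variation [10, Sec. 4.5]. The retained pairs are therefore within total variation distance $0.01$ of $N$ independent samples from $\boldsymbol Q$. They use a path of length $O(N\tau\log(2N))$. From now on we treat them as independent, at a cost of $0.01$ in error probability.

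### D. The estimator

Take $q$ from (29) and $N=\lceil Cq^{-1}\log K\rceil$. Let $\hat Q_{ij}$ be the empirical pair frequencies and let $\hat\pi_i=\sum_j\hat Q_{ij}$. Set

$$\hat R_{ij}=\frac{\hat Q_{ij}}{\sqrt{\hat\pi_i\hat\pi_j}}\quad\text{if }\hat Q_{ij}\ge q/2\text{ and }\hat\pi_i\hat\pi_j>0,$$

and $\hat R_{ij}=0$ otherwise. The estimate is (3) evaluated at $\hat{\boldsymbol R}$, with an arbitrary value if $\hat{\boldsymbol R}=0$.

By Bernstein's inequality and a union bound, with probability at least $0.99$, each probability $x$ among the $Q_{ij}$ and the $\pi_i$ satisfies

$$|\hat x-x|\le\eta\max\{x,q/4\}.\tag{30}$$

On this event, every pair with $Q_{ij}>q$ is kept. Every kept pair has $Q_{ij}\ge q/4$, and hence $\pi_i,\pi_j\ge q/4$. Thus, entrywise,

$$e^{-3\eta}(\boldsymbol R-\boldsymbol R_{\le q})\le\hat{\boldsymbol R}\le e^{3\eta}\boldsymbol R.$$

For finite $\alpha$, (28) now gives

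$$(1-\eta)e^{-3\alpha\eta}\le\|\hat{\boldsymbol R}^{\circ\alpha}\|/\rho_\alpha\le e^{3\alpha\eta}.$$

For $\alpha=\infty$, the largest entry is recovered within a factor $e^{3\eta}$. In either case the error is at most $\delta$ when $\eta$ is small enough. Since $\log N\le C\tau\log K$, the path length satisfies (16). ∎

## Appendix D: Proof of Theorem 3

Let $\boldsymbol A=\boldsymbol R^{\circ2}$ and $\rho=\|\boldsymbol A\|\ge1/K$. By (24), the row sums of $\boldsymbol A$ satisfy $\sigma_i=(\boldsymbol R^2)_{ii}\le(2\pi_i)^{1/\tau}$. Fix $0<\eta\le\frac1{10}$, depending only on $\delta$, and put

$$a=\tfrac12(\eta/K)^\tau,\qquad b=a/\sqrt K.$$

### A. Truncation

By (25), the entries of $\boldsymbol A$ with $\sqrt{\pi_i\pi_j}\le a$ form a matrix of norm at most $(2a)^{1/\tau}=\eta/K$.

Let $\boldsymbol A'$ consist of the rows $j$ of $\boldsymbol A$ with $\pi_j\le b$. If $\tau=1$, its Frobenius norm is at most $2b\sqrt K=\eta/K$. If $\tau\ge2$, we bound $\|\boldsymbol A'\boldsymbol A'^\top\|$ by its largest row sum and use (24):

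$$\|\boldsymbol A'\|^2\le\max_{j:\pi_j\le b}\sum_iA_{ji}\sigma_i\le\max_{j:\pi_j\le b}(\boldsymbol R^4)_{jj}\le(2b)^{2/\tau}\le(\eta/K)^2 .$$

The same bound holds for columns. Deleting all pairs with $\sqrt{\pi_i\pi_j}\le a$ or $\min\{\pi_i,\pi_j\}\le b$ therefore lowers $\|\boldsymbol A\|$ by at most $3\eta\rho$.

Obtain independent samples from $\boldsymbol Q$ as in Appendix C. With probability at least $0.99$, a first batch of $\lceil Cb^{-1}\log K\rceil$ samples gives $|\hat\pi_i-\pi_i|\le\eta\max\{\pi_i,b/4\}$ for all $i$. Condition on such a batch, and define

$$F=\left\{(i,j):\min\{\hat\pi_i,\hat\pi_j\}\ge\tfrac b2,\ \sqrt{\hat\pi_i\hat\pi_j}\ge\tfrac a2\right\}.$$

Let $\bar A_{ij}=Q_{ij}^2/(\hat\pi_i\hat\pi_j)$ on $F$, and $\bar A_{ij}=0$ elsewhere. The set $F$ contains every pair that survived the deletion. On $F$, both marginals have relative error at most $\eta$. Hence $\bar\rho=\|\bar{\boldsymbol A}\|$ satisfies

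$$\frac{1-3\eta}{(1+\eta)^2}\le\frac{\bar\rho}\rho\le\frac1{(1-\eta)^2},\qquad\bar\rho\ge\frac1{2K}.\tag{31}$$

### B. A product of collision matrices

Put

$$L=\lceil\eta^{-1}\log(100K)\rceil,\qquad\xi=\frac1{1000L},\qquad N=\frac{2\sqrt{2K}}{a\xi}.$$

Take $2L$ further batches whose sizes are independent Poisson variables of mean $N$. Their counts of ordered pairs, $Y^{(l)}_{ij}$ and $Z^{(l)}_{ij}$ for $1\le l\le L$, are independent Poisson variables of mean $NQ_{ij}$. Define

$$\hat A^{(l)}_{ij}=\frac{Y^{(l)}_{ij}Z^{(l)}_{ij}}{N^2\hat\pi_i\hat\pi_j}\quad\text{on }F,$$

and $\hat A^{(l)}_{ij}=0$ elsewhere. The estimate is $-\frac1L\log S$, arbitrary if $S=0$, where

$$S=\mathbf 1^\top\hat{\boldsymbol A}^{(1)}\cdots\hat{\boldsymbol A}^{(L)}\mathbf 1 .$$

Each factor has mean $\bar{\boldsymbol A}$, so $\mathbb ES\le K\bar\rho^L$. By Markov's inequality, $S\le100K\bar\rho^L$ with probability at least $0.99$.

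For the lower tail, put $x_{ij}=1/(N\sqrt{\hat\pi_i\hat\pi_j})$. On $F$, (31) gives $x_{ij}\le\xi\sqrt{\bar\rho}$. A product of two independent Poisson variables of mean $\lambda$ has variance $\lambda^2+2\lambda^3$. Since $\bar A_{ij}\le\bar\rho$,

$$V_{ij}:=\operatorname{Var}\hat A^{(l)}_{ij}=\bar A_{ij}x_{ij}^2+2\bar A_{ij}^{3/2}x_{ij}\le3\xi\bar\rho\,\bar A_{ij}$$

on $F$, while $V_{ij}=0$ elsewhere. Thus $\|\boldsymbol V\|\le3\xi\bar\rho^2$.

The entries of each factor are independent, so

$$\mathbb E\big[\hat{\boldsymbol A}^{(l)}\otimes\hat{\boldsymbol A}^{(l)}\big]=\bar{\boldsymbol A}\otimes\bar{\boldsymbol A}+\tilde{\boldsymbol V}.$$

Here $\tilde{\boldsymbol V}$ has the entry $V_{ij}$ in position $((i,i),(j,j))$ and zeros elsewhere, so $\|\tilde{\boldsymbol V}\|=\|\boldsymbol V\|$.

Let $v$ be a nonnegative unit eigenvector of $\bar{\boldsymbol A}$ for $\bar\rho$, and let $U=v^\top\hat{\boldsymbol A}^{(1)}\cdots\hat{\boldsymbol A}^{(L)}v$. Then $U\le S$ and $\mathbb EU=\bar\rho^L$. Moreover,

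$$\mathbb EU^2=(v\otimes v)^\top(\bar{\boldsymbol A}\otimes\bar{\boldsymbol A}+\tilde{\boldsymbol V})^L(v\otimes v)\le(1+3\xi)^L\bar\rho^{2L}\le1.004\,\bar\rho^{2L}.$$

By Chebyshev's inequality, $S\ge\bar\rho^L/2$ with probability at least $0.98$.

When both bounds on $S$ hold, $|\frac1L\log S-\log\bar\rho|\le\eta$. By (3) and (31), the error is then at most $\delta$ for small enough $\eta$.

The Poisson batches need more than $200LN$ samples with probability at most $0.01$, and in that case we output an arbitrary value. All failure probabilities together are below $1/3$. At most $C^\tau K^{\tau+1/2}\log^2K$ pairs are used, and the spacing in Appendix C turns this into (17). ∎

## Appendix E: Proof of Theorem 4

From (7) and the value of $\kappa$ at $\alpha=2$,

$$2\tau|\beta|\le|B|\le\kappa\le|B|+2 .$$

Theorems 2 and 3 therefore bound the ratio in (18) above by $1+C\log(C\log K)/\log K$, uniformly in $\tau$.

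For each fixed $\tau$, the lower limit of the ratio is at least $1$. For finite non-integer $\alpha$ this is Theorem 1(b). For integer $\alpha\ge2$ and for $\alpha=\infty$ we have $\kappa=B$, and it follows from Theorem 1(a).

Finally, Theorem 1(a) bounds the ratio below by

$$\frac{|B|}{|B|+2}-\frac{C}{\log K}$$

for all $\tau$ and all $K\ge C$. Given $\epsilon>0$, choose $\tau_0$ so that the first term exceeds $1-\epsilon$ whenever $\tau>\tau_0$. The finitely many $\tau\le\tau_0$ are covered by the previous paragraph. This proves (18). ∎
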